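\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\wt}{wt}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathds{R}}
\newcommand{\C}{\mathds{C}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\code}{(\!(n,K,\delta)\!)}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question*}{Question}
\newtheorem{result}{Result}
\renewcommand{\theresult}{\Alph{result}}

\begin{document}

\title[An elementary completeness proof]{An elementary completeness proof for the SDP hierarchy of quantum codes}
\author{Claude}
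\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Angl\`es Munn\'e, Nemec, and Huber
that their semidefinite programming hierarchy is feasible at all levels precisely when an
$\code_2$ quantum code exists.
For pure codes, which by convention include those with $K=1$,
the hierarchy is taken with the usual purity constraints.
The original proof relies on the convergence theory of state polynomial optimization
and on the classification of quasi-Clifford algebras. We need neither.
First, we write the code conditions as a system of homogeneous quadratic equations.
Second, we extract these equations from the hierarchy with the Cauchy--Schwarz inequality.
Third, we obtain a solution from a second-derivative test on the unit sphere,
following the argmax principle of Jeronimo, Wu, and Xu.
\end{abstract}

\maketitle

\section{Introduction}

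A quantum code protects a $K$-dimensional system by placing it in a subspace of $n$ qubits.
The code has distance at least $\delta$ if every error on fewer than $\delta$ qubits
is either detected or harmless~\cite{KL}.
Which parameters $\code_2$ can be attained is unknown even for rather small $n$.
The standard necessary conditions are linear programs
in the weight enumerators of the code~\cite{SL,Rains}.

Angl\`es Munn\'e, Nemec, and Huber~\cite{ANH} introduced a hierarchy of
semidefinite programs (SDPs) for this problem.
Their main theorem is its completeness: parameters that pass every level belong to an actual code.
To prove it, they invoke the convergence theorem for state polynomial optimization~\cite{KMVW},
which rests on an Archimedean Positivstellensatz and
yields a state and operators on an unspecified Hilbert space.
They then use the structure theorem for quasi-Clifford algebras~\cite{GH} to return to $n$ qubits,
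and Rains' enumerator criterion~\cite{Rains} to recognize the state as a code.

Here we prove the same theorem for the same hierarchy without any of these results
[Result~\ref{res:A}, Section~\ref{sec:proof}].
Besides matrix algebra, the proof uses the Cauchy--Schwarz inequality,
a Taylor expansion to second order, and compactness of the unit sphere in $\R^{4^n}$.
It constructs no Hilbert space, no representing measure, and no infinite moment sequence.
Instead, each even level is rounded to one Hermitian $2^n\times 2^n$ matrix,
and every accumulation point of these matrices is a multiple of a code projector.

The rounding step is due to Jeronimo, Wu, and Xu~\cite{JWX},
who used it for the best separable state problem. We include its short proof.
Our contribution is the reduction of the hierarchy to homogeneous quadratic equations,
after which this step suffices.

\section{Contributions}

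A code gives a feasible point at every level by direct evaluation.
The substance of the theorem is the converse:

\begin{question*}
How does one recover a quantum code from feasible points of the hierarchy?
\end{question*}

We answer this by an elementary proof of the following.

\begin{result}[{\cite[Result A]{ANH}}]\label{res:A}
All levels of the hierarchy in Eq.~\eqref{eq:sdp} are feasible precisely when
there is an $\code_2$ code.
The same holds for pure codes once the constraints of Eq.~\eqref{eq:pure} are added.
\end{result}

Result~\ref{res:A} is Theorem~\ref{thm:main} below,
and Remark~\ref{rem:K1} explains the convention for $K=1$.
Section~\ref{sec:cons} records two by-products of the proof:
an error bound at each even level, and a commutative version of the hierarchy for qudits.

\subsection{Proof sketch}
\begin{itemize}
\item[A.] Up to scale, code projectors are the nonzero Hermitian solutions $H$ of
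\[
K\,HEH=\tr(EH)\,H\,,
\]
where $E$ runs over the Pauli strings of weight below $\delta$, including the identity
[Proposition~\ref{prop:quadrics}].

\item[B.] A feasible point is a linear functional $L$ on polynomials in the vector $x$
of Pauli expectations, and $L$ is nonnegative on squares.
The hierarchy imposes the code conditions only on average.
Two sums of squares show that $L$ nevertheless annihilates
all low-degree multiples of the equations in~A [Proposition~\ref{prop:null}].

\item[C.] Let $\ell$ be an even level and let $u$ maximize $L\big((u\cdot x)^{\ell+2}\big)$
on the unit sphere.
The matrix $L\big((u\cdot x)^{\ell}xx^T\big)$, once normalized, is within $1/(\ell+1)$ of $uu^T$
[Proposition~\ref{prop:round}].
By B, the vector $u$ nearly solves the equations in A. Now let $\ell\to\infty$.
\end{itemize}

\section{Key concepts}

\subsection{Quantum codes}
Fix positive integers $n,K,\delta$.
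Let $\EE_n=\{I,X,Y,Z\}^{\otimes n}$ be the set of Pauli strings,
write $\one=I^{\otimes n}$, and let $\wt(E)$ count the factors of $E$ different from $I$.
The Pauli strings are a basis of the Hermitian $2^n\times 2^n$ matrices,
with $\tr(EF)=2^n$ for $E=F$ and $\tr(EF)=0$ otherwise.

An $\code_2$ code is an orthogonal projector $\Pi$ of rank $K$ on $(\C^2)^{\otimes n}$
that satisfies the Knill--Laflamme conditions~\cite{KL}: for some scalars $c_E$,
\begin{equation}\label{eq:KL}
\Pi E\Pi=c_E\Pi\qquad\text{for all } E\in\EE_n \text{ with } \wt(E)<\delta\,.
\end{equation}
Taking the trace gives $c_E=\tr(E\Pi)/K$.
The code is \emph{pure} if $\tr(E\Pi)=0$ whenever $0<\wt(E)<\delta$.

\subsection{The SDP hierarchy}
The hierarchy of Ref.~\cite{ANH} is phrased in state monomials.
These are products of Pauli strings and of their formal expectations,
taken modulo the Pauli multiplication rules. We write them in coordinates.

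For each $E\neq\one$ take a commuting real variable $x_E$, set $x_\one=1$,
and let $x=(x_E)_{E\in\EE_n}$ be the resulting column vector. Define
\begin{equation}
\varrho(y)=2^{-n}\sum_{E\in\EE_n}y_E\,E\quad\text{for } y\in\R^{4^n},
\qquad \varrho=\varrho(x)\,,\qquad \av{T}=\tr(T\varrho)\,.
\end{equation}
Thus $\varrho$ is a Hermitian matrix with polynomial entries, $\tr\varrho=1$, and $\av{E}=x_E$.
Up to a phase, a state monomial has the form $s=pE$ with $p$ a monomial in $x$.
Its degree is $\deg p$ if $E=\one$, and $\deg p+1$ otherwise.

The moment matrix $M^{(\ell)}$ is indexed by the state monomials of degree at most $\ell$.
For two of them, $\av{s^\dagger t}$ is a phase times a monomial in $x$ of degree at most $2\ell$,
and every such monomial occurs.
The linear relations imposed on $M^{(\ell)}$ in Ref.~\cite{ANH} state that
$M^{(\ell)}_{st}=L(\av{s^\dagger t})$ for a linear functional $L$
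on the complex polynomials of degree at most $2\ell$.

The remaining constraints involve the polynomials
\begin{align}
A_j&=\sum_{\wt(E)=j}x_E^2\,,\qquad\qquad
B_j=2^{-n}\sum_{i=0}^nK_j(i;n)\,A_i\,,\label{eq:AB}\\
P_m&=\sum_{E_1,\dots,E_{m-1}\in\EE_n}\av{E_1}\av{E_1E_2}\cdots\av{E_{m-2}E_{m-1}}\av{E_{m-1}}\,,
\end{align}
where the Krawtchouk number $K_j(i;n)$ is the coefficient of $z^j$ in $(1-z)^i(1+3z)^{n-i}$.
Level $\ell\geq1$ of the hierarchy reads
\begin{equation}\label{eq:sdp}
\begin{aligned}
\text{find}\quad & L\\
\text{subject to}\quad & L(1)=1\,,\qquad M^{(\ell)}=\big(L(\av{s^\dagger t})\big)_{s,t}\succeq0\,,\\
& L(KB_j-A_j)=0 &&\text{for } 0\leq j<\delta\,,\\
& L(P_m)=(2^n/K)^{m-1} &&\text{for } 2\leq m\leq 2\ell\,.
\end{aligned}
\end{equation}
For pure codes one adds
\begin{equation}\label{eq:pure}
L(A_j)=0\qquad\text{for } 0<j<\delta\,.
\end{equation}

Consider the principal submatrix of $M^{(\ell)}$ indexed by the monomials in $x$ alone.
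It has entries $L(pp')$, so it is symmetric as well as Hermitian.
Therefore a feasible $L$ is real on real polynomials, and
\begin{equation}\label{eq:pos}
L(1)=1\,,\qquad L(p^2)\geq0\quad\text{for all real } p \text{ with } \deg p\leq\ell\,.
\end{equation}
This is all that we will use of $M^{(\ell)}\succeq0$.
On matrices of polynomials, $L$ acts entrywise.

\begin{remark}\label{rem:K1}
Every projector of rank one satisfies Eq.~\eqref{eq:KL},
and so Eq.~\eqref{eq:sdp} is always feasible for $K=1$.
It is customary, as in Ref.~\cite{ANH}, to require codes with $K=1$ to be pure.
Under this convention Eq.~\eqref{eq:pure} has to be included,
and the pure case of Theorem~\ref{thm:main} applies.
\end{remark}

\subsection{Two trace identities}
The polynomials $P_m$ and $B_j$ are designed so that
\begin{equation}\label{eq:ids}
P_m=2^{n(m-1)}\tr(\varrho^m)\,,\qquad B_j=\sum_{\wt(E)=j}\tr(E\varrho E\varrho)\,.
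\end{equation}
These are the swap trick and the quantum MacWilliams identity~\cite{SL,Rains}.
We verify them as identities between polynomials.

Orthogonality gives $\sum_E\tr(ES)\tr(ET)=2^n\tr(ST)$ for all matrices $S,T$. In particular,
\[
\sum_{E_k}\tr(E_k\varrho^k)\av{E_kE_{k+1}}=2^n\tr(E_{k+1}\varrho^{k+1})\,.
\]
Using this for $k=1,\dots,m-1$ in turn, with $E_m=\one$, proves the first identity.

For the second, write $EFE=\epsilon_{EF}F$ with $\epsilon_{EF}=\pm1$, so that
$\tr(E\varrho E\varrho)=2^{-n}\sum_F\epsilon_{EF}\,x_F^2$.
The sum $\sum_E\epsilon_{EF}\,z^{\wt(E)}$ factors over the qubits.
A qubit contributes $1+3z$ if $F$ is the identity there, and $1+z-2z=1-z$ otherwise.
Hence $\sum_{\wt(E)=j}\epsilon_{EF}=K_j(\wt(F);n)$, as required.

\section{Completeness of the hierarchy}\label{sec:proof}

\subsection{Codes as zeros of quadratic forms}
For $E\in\EE_n$ and a Hermitian matrix $H$, define the Hermitian matrix
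\begin{equation}
Q_E(H)=K\,HEH-\tr(EH)\,H\,.
\end{equation}
Its entries are homogeneous of degree two in $H$.

\begin{proposition}\label{prop:quadrics}
A nonzero Hermitian matrix $H$ satisfies $Q_E(H)=0$ for all $E$ with $\wt(E)<\delta$
if and only if it is a real multiple of an $\code_2$ code projector.
\end{proposition}

\begin{proof}
A code projector satisfies these equations by Eq.~\eqref{eq:KL}, and so do its multiples.
Conversely, the trace of $Q_\one(H)=0$ gives $(\tr H)^2=K\tr(H^2)>0$.
We may thus rescale $H$ so that $\tr H=K$.
Then $Q_\one(H)=0$ says $H^2=H$, so $H$ is a projector of rank $K$.
The other equations are Eq.~\eqref{eq:KL}.
\end{proof}

\subsection{From averages to equations}

\begin{observation}\label{obs:cs}
Let $L$ satisfy Eq.~\eqref{eq:pos}, and let $R$ be a Hermitian $2^n\times2^n$ matrix
of polynomials of degree at most $\ell$. Then $L(\tr R^2)\geq0$.
If equality holds, then $L(pR)=0$ for every polynomial $p$ of degree at most $\ell$.
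\end{observation}

\begin{proof}
Expand $R=\sum_F r_FF$ with real polynomials $r_F$. Then $\tr R^2=2^n\sum_Fr_F^2$.
So $L(\tr R^2)\geq0$, with equality only if all $L(r_F^2)$ vanish.
In that case the Cauchy--Schwarz inequality gives $L(pr_F)^2\leq L(p^2)L(r_F^2)=0$ for real $p$.
Complex $p$ follow by linearity.
\end{proof}

\begin{proposition}\label{prop:null}
Let $L$ be feasible at level $\ell\geq2$. Then $L\big(p\,Q_E(\varrho)\big)=0$
whenever $\wt(E)<\delta$ and $\deg p\leq\ell$.
\end{proposition}

\begin{proof}
Write $f\equiv g$ for $L(f)=L(g)$.
By Observation~\ref{obs:cs} it suffices to show that $\tr\big(Q_E(\varrho)^2\big)\equiv0$.

We begin with $Q_\one(\varrho)=K\varrho^2-\varrho$.
Eqs.~\eqref{eq:sdp} and~\eqref{eq:ids} give $\tr(\varrho^m)\equiv K^{1-m}$ for $m=2,3,4$. Therefore
\[
\tr\big(Q_\one(\varrho)^2\big)=K^2\tr(\varrho^4)-2K\tr(\varrho^3)+\tr(\varrho^2)
\equiv\frac1K-\frac2K+\frac1K=0\,.
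\]
Observation~\ref{obs:cs} now lets us replace $K\varrho^2$ by $\varrho$:
we have $K\tr(T\varrho^2)\equiv\tr(T\varrho)$ for every matrix $T$
with entries of degree at most two.

For general $E$ we have $Q_E(\varrho)=K\varrho E\varrho-x_E\varrho$.
Expanding the square and making this replacement repeatedly,
\begin{align*}
\tr\big(Q_E(\varrho)^2\big)
&=K^2\tr(E\varrho^2E\varrho^2)-2Kx_E\tr(E\varrho^3)+x_E^2\tr(\varrho^2)\\
&\equiv K\tr(E\varrho^2E\varrho)-2x_E\tr(E\varrho^2)+x_E^2/K\\
&\equiv\tr(E\varrho E\varrho)-x_E^2/K\,.
\end{align*}
Summing over all $E$ of a given weight $j<\delta$ and using Eqs.~\eqref{eq:ids} and~\eqref{eq:sdp},
\[
\sum_{\wt(E)=j}\tr\big(Q_E(\varrho)^2\big)\equiv B_j-A_j/K\equiv0\,.
\]
As $L$ is nonnegative on each summand, it vanishes on each.
\end{proof}

\subsection{Rounding}
The following argument is that of Jeronimo, Wu, and Xu~\cite[Section~1.1]{JWX}.
In our setting the normalization $x_\one=1$ takes the place of their sphere constraint.

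\begin{proposition}\label{prop:round}
Let $\ell\geq2$ be even and let $L$ satisfy Eq.~\eqref{eq:pos}.
There are a unit vector $u\in\R^{4^n}$ and a real polynomial $w$ of degree at most $\ell$
such that the matrix $C=L(w\,xx^T)$ satisfies
\begin{equation}\label{eq:round}
\|C-uu^T\|_{\mathrm{op}}\leq\frac1{\ell+1}\,.
\end{equation}
\end{proposition}

\begin{proof}
Since $\ell+2\leq2\ell$, we can define $\Phi(y)=L\big((y\cdot x)^{\ell+2}\big)$.
This is a homogeneous polynomial in $y\in\R^{4^n}$. Let $u$ maximize it on the unit sphere.
At the coordinate vector indexed by $\one$ its value is $L(1)=1$, so $\Phi(u)\geq1$.
Put $w=(u\cdot x)^\ell/\Phi(u)$.
Then $u^TCu=1$. Also $C\succeq0$, because $w\,(v\cdot x)^2$ is, for every real vector $v$,
the square of a real polynomial of degree at most $\ell/2+1\leq\ell$.

Let $v$ be a unit vector orthogonal to $u$.
By maximality and homogeneity, $\Phi(u+tv)/\Phi(u)\leq(1+t^2)^{(\ell+2)/2}$ for all real $t$.
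Expanding both sides at $t=0$,
\[
1+(\ell+2)\,t\,v^TCu+\frac{(\ell+2)(\ell+1)}2\,t^2\,v^TCv
\;\leq\;1+\frac{\ell+2}2\,t^2+O(|t|^3)\,.
\]
The linear term forces $v^TCu=0$, and the quadratic term then gives $v^TCv\leq1/(\ell+1)$.
Hence $Cu=u$, and the eigenvalues of $C$ on $u^\perp$ lie between $0$ and $1/(\ell+1)$.
\end{proof}

\subsection{The completeness theorem}

\begin{theorem}\label{thm:main}
Let $n,K,\delta$ be positive integers.
There is an $\code_2$ code if and only if the program in Eq.~\eqref{eq:sdp}
is feasible for all $\ell\geq1$.
There is a pure $\code_2$ code if and only if this remains true with Eq.~\eqref{eq:pure} added.
\end{theorem}

\begin{proof}
($\Longrightarrow$):
Given a code $\Pi$, let $L$ be evaluation at the point $y$ with $y_E=\tr(E\Pi)/K$,
so that $\varrho(y)=\Pi/K$.
Then $L(1)=1$, and $M^{(\ell)}$ is the Gram matrix of the matrices $s(y)\Pi/\sqrt K$
in the Hilbert--Schmidt inner product.
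Eq.~\eqref{eq:ids} gives $L(P_m)=(2^n/K)^{m-1}$, and for $j<\delta$ it gives
\[
L(KB_j-A_j)=\sum_{\wt(E)=j}\tr\big(E\,Q_E(\Pi/K)\big)=0\,.
\]
If $\Pi$ is pure, then Eq.~\eqref{eq:pure} holds as well.

\smallskip\noindent
($\Longleftarrow$):
For each even $\ell$ choose a feasible $L_\ell$,
and let $u_\ell,w_\ell,C_\ell$ be given by Proposition~\ref{prop:round}.
Along a subsequence, $u_\ell$ converges to a unit vector $u$,
and then $C_\ell\to uu^T$ by Eq.~\eqref{eq:round}.
The matrix $H=\varrho(u)$ is Hermitian and nonzero.

Let $\wt(E)<\delta$.
Each entry of $Q_E(\varrho(y))$ is a quadratic form $y^TGy$ with a fixed complex matrix $G$.
By Proposition~\ref{prop:null},
\[
u^TGu=\lim\,\tr(GC_\ell)=\lim\,L_\ell(w_\ell\,x^TGx)=0\,.
\]
Thus $Q_E(H)=0$, and $H$ is a multiple of a code projector by Proposition~\ref{prop:quadrics}.

Finally, suppose that each $L_\ell$ also satisfies Eq.~\eqref{eq:pure}, and let $0<\wt(E)<\delta$.
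Then $L_\ell(x_E^2)=0$, and the Cauchy--Schwarz inequality gives
$(C_\ell)_{E,\one}=L_\ell(w_\ell x_E)=0$.
In the limit, $\tr(EH)\tr(H)=u_Eu_\one=0$. Since $\tr H\neq0$, the code is pure.
\end{proof}

\section{Two consequences of the proof}\label{sec:cons}

\subsection{An error bound at finite level}
Stopping before the limit shows what a single level certifies.
We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm.

\begin{corollary}\label{cor:rate}
If Eq.~\eqref{eq:sdp} is feasible at an even level $\ell\geq2$,
then some Hermitian $H$ with $\|H\|_2=1$ satisfies
\[
\|Q_E(H)\|_2\leq\frac{4^nK+2^{n/2}}{\ell+1}\qquad\text{for all } E\in\EE_n \text{ with } \wt(E)<\delta\,.
\]
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:round}, $C=uu^T+\sum_i\lambda_iv_iv_i^T$
with at most $4^n$ orthonormal vectors $v_i$ and $|\lambda_i|\leq1/(\ell+1)$.
The map $y\mapsto2^{n/2}\varrho(y)$ is an isometry. Let $H$ and $V_i$ be the images of $u$ and $v_i$.
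Proposition~\ref{prop:null} with $p=w$ gives $Q_E(H)+\sum_i\lambda_iQ_E(V_i)=0$, that is,
\[
Q_E(H)=-K\sum_i\lambda_i\,V_iEV_i+\sum_i\lambda_i\tr(EV_i)\,V_i\,.
\]
In the first sum, $\|V_iEV_i\|_2\leq1$ since $E$ is unitary.
By Bessel's inequality, the second sum has norm at most $\|E\|_2/(\ell+1)=2^{n/2}/(\ell+1)$.
\end{proof}

\subsection{Qudit codes}
Ref.~\cite{ANH} asks what could replace quasi-Clifford algebras in local dimension $d>2$.
For completeness, no replacement is needed.
Choose an orthogonal basis of the Hermitian $d\times d$ matrices that contains the identity
and whose elements $\sigma$ have $\tr(\sigma^2)=d$.
Let $\EE_n$ consist of its $n$-fold tensor products.
Eq.~\eqref{eq:KL} is linear in $E$, so it defines the usual $\code_d$ codes.
Put $\varrho(y)=d^{-n}\sum_Ey_EE$, define $A_j$ as in Eq.~\eqref{eq:AB},
and take Eq.~\eqref{eq:ids} as the definition of $B_j$.

\begin{corollary}\label{cor:qudit}
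Let $d\geq2$. There is an $\code_d$ code if and only if, for every $\ell\geq2$,
some real linear functional $L$ on the polynomials in $x$ of degree at most $2\ell$
satisfies Eq.~\eqref{eq:pos} and
\[
L\big(\tr(\varrho^m)\big)=K^{1-m}\quad\text{for } m=2,3,4\,,\qquad
L(KB_j-A_j)=0\quad\text{for } 0\leq j<\delta\,.
\]
\end{corollary}

\begin{proof}
Evaluation at a code gives such an $L$, as before.
The proof of the converse in Section~\ref{sec:proof} uses only the listed constraints.
Of $\EE_n$ it uses only that it is an orthogonal Hermitian basis containing $\one$,
normalized so that $\tr(E\varrho(y))=y_E$.
It therefore applies with $d$ in place of the local dimension $2$.
\end{proof}

\section{Discussion}

Completeness of the hierarchy comes down to the fact that the code conditions are homogeneous and quadratic.
For such equations one only needs to bring a matrix of second moments close to rank one,
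and a second-derivative test does this.
The proof also shows which constraints are responsible:
the commutative block of $M^{(\ell)}$, the enumerator equations,
and the projector constraints with $m\leq4$.
The other constraints may still strengthen individual levels.
In particular, the numerical bounds of Refs.~\cite{ANH,AH} use rows of $M^{(\ell)}$
outside the commutative block, and we have not reproved those bounds.

Two questions remain:
\begin{itemize}
\item When no code exists, how large can the first infeasible level be?
By Corollary~\ref{cor:rate}, a lower bound on
$\min_{\|H\|_2=1}\max_{\wt(E)<\delta}\|Q_E(H)\|_2$ would bound it from above.
\item Does the full matrix $M^{(\ell)}$ allow a better dependence on $n$ in Corollary~\ref{cor:rate}?
\end{itemize}

\subsection{Related work}
The hierarchy and its completeness theorem are from Ref.~\cite{ANH},
which contains the only earlier proof known to us.
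The construction is reviewed in Ref.~\cite[Section~6.4]{HMV}.
The equation $K\varrho^2=\varrho$ appears in Ref.~\cite{ANH} as an alternative projector constraint,
credited there to Gijswijt.
For an actual projector, the computation in Proposition~\ref{prop:null} is a form of the familiar argument
that $KB_j\geq A_j$, with equality exactly under the Knill--Laflamme conditions~\cite{SL,Rains}.

Proposition~\ref{prop:round} is the argmax argument of Ref.~\cite{JWX},
which simplifies the reweighting method of Barak, Kothari, and Steurer~\cite{BKS}.
It has also been used to prove quantum de Finetti theorems~\cite{JWX2}.
Eq.~\eqref{eq:pos} is the positivity condition of Lasserre's hierarchy~\cite{Lasserre},
so after Proposition~\ref{prop:null} one could instead conclude with Putinar's Positivstellensatz~\cite{Putinar}.
The rounding step makes that theorem unnecessary.

Different convergent hierarchies for quantum error correction, based on symmetric extensions
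and de Finetti theorems, were given by Berta et al.~\cite{BBFS} and by Yu et al.~\cite{Yu}.
The latter already treats codes of any local dimension.
Forcing an equation through the average of its square is a standard device in this area.
See Pl\'avala~\cite{Plavala} for the passage from averages to exact constraints in the case of inequalities.

\begin{thebibliography}{99}

\bibitem{AH}
G.~Angl\`es Munn\'e and F.~Huber.
SDP bounds on quantum codes: rational certificates.
arXiv:2603.19901, 2026.

\bibitem{ANH}
G.~Angl\`es Munn\'e, A.~Nemec, and F.~Huber.
SDP bounds on quantum codes.
arXiv:2408.10323, 2024.

\bibitem{BKS}
B.~Barak, P.~K. Kothari, and D.~Steurer.
Quantum entanglement, sum of squares, and the log rank conjecture.
In \emph{Proc. 49th ACM Symposium on Theory of Computing}, 2017.

\bibitem{BBFS}
M.~Berta, F.~Borderi, O.~Fawzi, and V.~B. Scholz.
Semidefinite programming hierarchies for constrained bilinear optimization.
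arXiv:1810.12197, 2018.

\bibitem{GH}
H.~M. Gastineau-Hills.
Quasi Clifford algebras and systems of orthogonal designs.
\emph{J. Austral. Math. Soc. Ser. A}, 32:1--23, 1982.

\bibitem{HMV}
F.~Huber, V.~Magron, and J.~Vol\v{c}i\v{c}.
Positivity of state, trace, and moment polynomials, and applications in quantum information.
arXiv:2412.12342, 2024.

\bibitem{JWX}
F.~G. Jeronimo, P.~Wu, and H.~Xu.
An argmax principle for sum-of-squares relaxations on the sphere.
arXiv:2608.02594, 2026.

\bibitem{JWX2}
F.~G. Jeronimo, P.~Wu, and H.~Xu.
Optimal quantum de Finetti theorems via argmax rounding.
arXiv:2608.02590, 2026.

\bibitem{KMVW}
I.~Klep, V.~Magron, J.~Vol\v{c}i\v{c}, and J.~Wang.
State polynomials: positivity, optimization and nonlinear Bell inequalities.
\emph{Math. Program.}, 207:645--691, 2024.

\bibitem{KL}
E.~Knill and R.~Laflamme.
Theory of quantum error-correcting codes.
\emph{Phys. Rev. A}, 55:900--911, 1997.

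\bibitem{Lasserre}
J.~B. Lasserre.
Global optimization with polynomials and the problem of moments.
\emph{SIAM J. Optim.}, 11(3):796--817, 2001.

\bibitem{Plavala}
M.~Pl\'avala.
Tomography shows that the de Finetti hierarchy is complete for global inequality constraints.
arXiv:2612.05103, 2026.

\bibitem{Putinar}
M.~Putinar.
Positive polynomials on compact semi-algebraic sets.
\emph{Indiana Univ. Math. J.}, 42(3):969--984, 1993.

\bibitem{Rains}
E.~M. Rains.
Quantum weight enumerators.
\emph{IEEE Trans. Inf. Theory}, 44(4):1388--1394, 1998.

\bibitem{SL}
P.~Shor and R.~Laflamme.
Quantum analog of the MacWilliams identities for classical coding theory.
\emph{Phys. Rev. Lett.}, 78:1600--1602, 1997.

\bibitem{Yu}
X.-D. Yu, T.~Simnacher, N.~Wyderka, H.~C. Nguyen, and O.~G\"uhne.
A complete hierarchy for the pure state marginal problem in quantum mechanics.
\emph{Nat. Commun.}, 12:1012, 2021. arXiv:2008.02124.

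\end{thebibliography}

\end{document}
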